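\documentclass[conference,letterpaper]{ieeeconf}

\usepackage{amsmath,amssymb,url}
\usepackage{theorem}
\newcommand{\R}{{\mathbb R}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Cv}{{\mathcal R}}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Minimax HVAC Control with Convex Costs and Unknown Switching Thermal Mass: Exactness of the Passivity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how well the heating, ventilation, and air-conditioning (HVAC) system of a multi-zone building can be operated when its thermal mass is unknown. The zones have arbitrary capacitances and exchange heat with hidden masses whose number, sizes and time-varying contact conductances are also arbitrary. We treat the linearized model with convex costs, and the bilinear model in cooling mode with two classes of convex costs, always with hard input limits. From a storage function that is a sum over zones, we derive a memoryless controller that reads only the actuated room temperatures and the current energy tariff. The search for the best such function is shown to be convex. We then prove that this design is exact: the infimum of its guaranteed long-run average cost equals the worst-case cost of a planner who knows the building, every temperature and the entire future. For the linearized model with zone-wise costs, one shared input constraint and finitely many disturbance values, a near-optimal controller is obtained from a convex program of polynomial size. An example is solved in closed form.
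\end{abstract}

\section{Introduction}

Heating, ventilation, and air-conditioning (HVAC) accounts for a large share of the energy used in buildings, and its control is a trade-off between comfort and consumption. Model predictive control (MPC) settles this trade-off using a dynamic model, estimates of wall temperatures and forecasts \cite{survey}. Hatanaka et al.\ \cite{hatanaka} proposed to do without forecasts and wall sensors. They couple an optimization algorithm to a locally controlled building and analyze the loop by passivity. Their analysis concerns a linearized model, and its conclusions are convergence under constant disturbances and a finite ${\mathcal L}_2$ gain. It leaves open how much cost a passivity-based design must give up relative to a predictive one.

Such couplings are now studied under the name of feedback optimization \cite{hauswirth}. Bianchi and D\"orfler \cite{bd1,bd2} give conditions for convergence at every controller gain. Yousefi and Simpson-Porco \cite{ysp} remove the gain restriction with a model-based estimator. For changing environments, the usual guarantees compare the loop with the instantaneous optimal steady state and deteriorate with the variation of the data \cite{belgioioso,nonhoff}. Exact minimax controllers are known for symmetric and relaxation systems with quadratic costs and no input limits \cite{lidstrom,pates}, and for positive systems with linear costs \cite{gurpegui}.

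In this paper, we determine the minimax cost for a building of unknown thermal mass. The zone capacitances are arbitrary. In addition, each zone may touch hidden masses, such as furniture or an unused room behind a door, through conductances that vary in time. Inputs have hard limits, and three cases are covered:
\begin{itemize}
\item[(a)] the linearized model with convex costs;
\item[(b)] the bilinear model in cooling mode, with room-wise airflow limits and convex costs of temperatures and heat flows;
\item[(c)] the bilinear model in cooling mode, with a common supply temperature, convex nondecreasing discomfort, and convex costs and constraints on the airflows, including the cubic fan law.
\end{itemize}

The main result is that the passivity approach loses nothing in the worst case. Memoryless feedback from the actuated rooms comes arbitrarily close to the worst-case average cost of a planner who knows the building, its full state and the entire future. This remains true when the daily load profile is fixed and known exactly. To our knowledge, no exact result of this kind was available for constrained or bilinear building models. The lower bound uses large hidden masses whose contacts are switched on and off. We do not claim that forecasts are useless in a particular known building.

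The paper is organized as follows. Section \ref{sec:2} sets up the model and the minimax problem. Section \ref{sec:3} derives a controller and a cost guarantee from a zone-wise storage function. Section \ref{sec:4} shows that optimizing the guarantee is a convex problem and extracts its Lagrange multipliers. Section \ref{sec:5} turns these multipliers into a worst-case building, proves the main theorem, and gives a convex program of polynomial size for a separable subclass of (a). Section \ref{sec:6} contains an example.

\section{Problem Settings}
\label{sec:2}

\subsection{Preliminary}

We use passivity in the sense of Willems \cite{willems}.

\begin{definition}
A system is passive from $v$ to $p$ if there is a nonnegative function $S$ of its state, called a storage function, such that along every trajectory
\[
S|_{t=T}-S|_{t=0}\le\int_0^T p^{\top}v\,dt\quad\mbox{for all }T\ge0 .
\]
\end{definition}

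The symbol $\|\cdot\|$ denotes the Euclidean norm, and inequalities between vectors hold entrywise. For a list $\pi=(\pi_1,\dots,\pi_n)$ of functions of one variable, $\pi(x)$ is the vector with entries $\pi_i(x_i)$.

\subsection{System Description}

The building has $n$ zones with temperatures $x\in\R^n$. The first $n_1$ zones are actuated rooms, and the others are walls, windows and unconditioned spaces. With $B=[I_{n_1}\ 0]^{\top}$, the room temperatures are $y=B^{\top}x$. The net heat flow into the zones is
\begin{equation}
F(x,m,\omega)=-A(\omega)x+Bh(y,m)+w(\omega).
\label{eq:F}
\end{equation}
Here $m\in\M\subset\R^{n_1}$ is the input, $A$ is the conductance matrix, and $w$ collects heat gains and the effect of the ambient temperature. The vector $\omega$ contains all exogenous quantities, such as weather, occupancy and tariffs.

In the \emph{bilinear model}, $m$ is the airflow and
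\[
h_i(y,m)=a_i(T_i^{\rm s}-y_i)m_i ,
\]
with $a_i>0$ and constant supply temperatures $T_i^{\rm s}$. In the \emph{linearized model}, $x$ is a temperature deviation and $h(y,m)=m$. For constant $A$, these are the two models of \cite{hatanaka}, up to a scaling of variables.

The building also contains finitely many \emph{hidden masses}. Mass $j$ has temperature $z_j$ and capacitance $c_j>0$. It touches one zone $i(j)$ through a bounded measurable conductance $\beta_j(t)\ge0$. With zone capacitances $C_i>0$, the dynamics are
\begin{subequations}
\label{eq:plant}
\begin{align}
C_i\dot x_i&=F_i(x,m,\omega)+\sum_{j:\,i(j)=i}\beta_j(t)(z_j-x_i),\\
c_j\dot z_j&=\beta_j(t)(x_{i(j)}-z_j).
\end{align}
\end{subequations}
Neither the capacitances nor the hidden masses appear in the stationary equation $F=0$. All these buildings therefore share one steady-state optimization problem.

\subsection{Optimization Problem}

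Take one day as the unit of time. Every day is divided in the same way into $n_{\rm s}$ consecutive slots of lengths $\nu_s>0$. During slot $s$, the measurable signal $\omega(t)$ lies in a given nonempty compact subset $\Omega_s$ of a Euclidean space. A single slot describes a bounded disturbance, and singleton sets describe a known daily profile. We write $\Omega=\bigcup_s\Omega_s$.

The running cost is
\begin{equation}
\ell(x,m,\omega)=\phi(x,\omega)+f(y,m,\omega),
\label{eq:cost}
\end{equation}
where $\phi$ measures discomfort, possibly in unmeasured zones as well, and $f$ measures consumption. Any continuous function of $\omega$ may be subtracted from $\phi$. Thus $\ell$ can also express regret against a benchmark or a disturbance attenuation level.

\begin{assumption}
\label{ass:1}
(i) The set $\M$ is nonempty, compact and convex. In the bilinear model, $m\ge0$ on $\M$.

(ii) The maps $A$ and $w$ are continuous. For all $\omega\in\Omega$, we have $A_{il}(\omega)\le0$ for $i\ne l$, and $p^{\top}A(\omega)p\ge\sigma\|p\|^2$ for all $p$, with a constant $\sigma>0$.

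(iii) There is an interval $I=[\underline T,\overline T]$ of length $|I|>0$ with the following property. For all $x\in X:=I^n$, $m\in\M$ and $\omega\in\Omega$, we have $F_i\ge0$ if $x_i=\underline T$, and $F_i\le0$ if $x_i=\overline T$.

(iv) On $X\times\M\times\Omega$, the functions $\phi$ and $f$ are continuous, $\phi$ is convex in $x$, $f$ is convex in $m$, and $\ell$ is Lipschitz in $x$ with a constant $K$.
\end{assumption}

\begin{assumption}
\label{ass:2}
One of the following holds.

(a) The model is linearized and $f$ does not depend on $y$.

(b) The model is bilinear, $T_i^{\rm s}\le\underline T$ for all $i$, $\M$ is a box, and $f=\tilde f(h(y,m),\omega)$ with $\tilde f(\cdot,\omega)$ convex.

(c) The model is bilinear, $T_i^{\rm s}=T^{\rm s}<\underline T$ for all $i$, and $w(\omega)\ge T^{\rm s}A(\omega){\bf 1}$. Moreover, $\phi$ is nondecreasing in each $x_i$ and $f$ does not depend on $y$.
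\end{assumption}

In \cite{hatanaka}, $A$ is a graph Laplacian plus a positive diagonal matrix, so (ii) holds. For the linearized model, any sufficiently large symmetric interval then satisfies (iii). Case (a) thus contains the costs and constraints of \cite{hatanaka} whenever the feasible inputs form a bounded set.

For the bilinear model, suppose that the heat gains are nonnegative and the ambient air is warmer than a common supply temperature. Then (iii) holds with $\underline T$ slightly above $T^{\rm s}$ and $\overline T$ large, and the inequality on $w$ in (c) holds too. Case (c) allows the fan cost $(\sum_im_i)^3$ and a cap on the total airflow. In case (c) we measure temperatures from $T^{\rm s}$, so that $T^{\rm s}=0$, $\underline T>0$ and $w\ge0$.

A \emph{scenario} $\Sigma$ consists of the capacitances, the hidden masses with their conductances, the signal $\omega(\cdot)$, and initial temperatures in $I$. For a measurable input with values in $\M$, equation (\ref{eq:plant}) is affine in the state and has a unique solution. By (iii), all of its temperatures remain in $I$. The average cost is
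\[
J(\Sigma,m)=\limsup_{T\to\infty}\frac1T\int_0^T\ell(x,m,\omega)\,dt .
\]
A planner who is told the whole scenario in advance has worst-case cost
\begin{equation}
J^*=\sup_{\Sigma}\ \inf_{m(\cdot)}\ J(\Sigma,m).
\label{eq:planner}
\end{equation}
No controller can guarantee less, whatever sensors, forecasts, memory or adaptation it uses. Our objective is to approach $J^*$ by feedback from $y$.

\section{Physical Dynamics}
\label{sec:3}

\subsection{Controller Design}

Let $\Pi$ be the set of lists $\pi=(\pi_1,\dots,\pi_n)$ of nondecreasing Lipschitz functions $\pi_i:I\to\R$. One may read $\pi_i(x_i)$ as the price of heat in zone $i$. Given $\pi\in\Pi$, the input is chosen as
\begin{equation}
m\in\mathop{\rm arg\,min}_{m'\in\M}
\Big\{f(y,m',\omega)+\sum_{i=1}^{n_1}\pi_i(y_i)h_i(y,m')\Big\}.
\label{eq:law}
\end{equation}
This law needs the room temperatures and the current energy cost function. It does not use $A$, $w$, $\phi$, or any other temperature. If $f$ is a sum over rooms and $\M$ is a box, it consists of independent thermostats. Its form is that of the drift-plus-penalty rule \cite{neely}, which was applied to HVAC systems in \cite{yu}.

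Define
\begin{align}
H(x,p,\omega)&=\min_{m\in\M}\{\ell(x,m,\omega)+p^{\top}F(x,m,\omega)\},
\label{eq:H}\\
V(\pi)&=\sum_{s}\nu_s\max_{x\in X,\ \omega\in\Omega_s}H(x,\pi(x),\omega),
\label{eq:V}
\end{align}
and let $V^*=\inf_{\pi\in\Pi}V(\pi)$. The function $H$ is continuous because $\M$ is compact.

\subsection{Passivity Analysis for Physical Dynamics}

Let $S_i$ be the antiderivative of $\pi_i$ whose minimum on $I$ is zero, and set
\begin{equation}
S=\sum_iC_iS_i(x_i)+\sum_jc_jS_{i(j)}(z_j).
\label{eq:S}
\end{equation}

\begin{lemma}
\label{lem:passive}
Under Assumption \ref{ass:1}, for every $\pi\in\Pi$ and every scenario, the system (\ref{eq:plant}) is passive from $F$ to $\pi(x)$ with storage function (\ref{eq:S}).
\end{lemma}

\begin{proof}
Writing $i$ for $i(j)$, we have
\[
\dot S=\pi(x)^{\top}F-\sum_j\beta_j\big(\pi_i(x_i)-\pi_i(z_j)\big)(x_i-z_j).
\]
Each summand is nonnegative since $\pi_i$ is nondecreasing.
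\end{proof}

\begin{lemma}
\label{lem:upper}
Under Assumption \ref{ass:1}, for every $\pi\in\Pi$ and every scenario, the closed loop (\ref{eq:plant}), (\ref{eq:law}) has a solution on $[0,\infty)$. Every solution satisfies
\begin{equation}
\int_0^T\ell\,dt\le V(\pi)\,T+S|_{t=0},\qquad T=1,2,\dots
\label{eq:upper}
\end{equation}
In particular, its average cost is at most $V(\pi)$.
\end{lemma}

\begin{proof}
The minimizers in (\ref{eq:law}) form a nonempty compact convex set that is upper semicontinuous in $(y,\omega)$, and $F$ is affine in $m$. Extend the right-hand side to all states by projecting each temperature onto $I$. The existence theorem for bounded differential inclusions, together with measurable selection, gives a solution \cite{filippov}. Its temperatures cannot leave $I$, by Assumption \ref{ass:1}(iii).

The input (\ref{eq:law}) attains the minimum in (\ref{eq:H}) for $p=\pi(x)$. Lemma \ref{lem:passive} therefore gives $\ell+\dot S\le H(x,\pi(x),\omega)$. Integration over $T$ days yields (\ref{eq:upper}). The last claim follows since $\ell$ is bounded.
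\end{proof}

\section{Optimization of the Storage Function}
\label{sec:4}

\subsection{Convex Reformulation}

Since $H$ is concave in the price, minimizing $V(\pi)$ is not a convex problem as it stands. We therefore describe temperature as a function of price. In cases (a) and (b), this is the passage to the conjugate storage function, an idea used for differential inclusions in \cite{goebel}. In case (c) we also use logarithmic temperatures, as in the theory of convex-monotone systems \cite{rb}.

Define a coordinate $\chi$ and a parameter set $\Q$ by
\[
\begin{array}{lll}
\chi(\xi)=\xi,&\Q=\R,&\mbox{in cases (a), (b)},\\
\chi(\xi)=\log\xi,&\Q=(0,\infty),&\mbox{in case (c)}.
\end{array}
\]
A parameter $q\in\Q$ and a temperature $\xi\in I$ determine the price $p(q,\xi)=q\,\frac{d\chi}{d\xi}(\xi)$. Thus $p=q$ in cases (a) and (b), and $p=q/\xi$ in case (c). The same map is applied entrywise to vectors. Set
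\begin{align}
\hat H(x,q,\omega)&=H(x,p(q,x),\omega),\nonumber\\
E(q,\xi;q',\xi')&=-\big(p(q,\xi)-p(q',\xi')\big)(\xi-\xi').
\label{eq:E}
\end{align}
A function of temperatures is called \emph{$\chi$-convex} if it is convex in the coordinates obtained by applying $\chi$ to each temperature.

\begin{lemma}
\label{lem:convex}
Under Assumptions \ref{ass:1} and \ref{ass:2}, $\hat H(\cdot,q,\omega)$ is $\chi$-convex on $X$ for every $q\in\Q^n$ and $\omega\in\Omega$. Also, $E(q,\cdot\,;q',\cdot)$ is $\chi$-convex on $I^2$ for all $q,q'\in\Q$.
\end{lemma}

\begin{proof}
In cases (a) and (b), $E$ is linear in $(\xi,\xi')$. In case (a), $\hat H$ is $\phi$ plus an affine function of $x$. In case (b), let $\M=\prod_i[\underline m_i,\overline m_i]$. The possible heat flows $u=h(y,m)$ are described by
\[
a_i(T_i^{\rm s}-y_i)\overline m_i\le u_i\le a_i(T_i^{\rm s}-y_i)\underline m_i .
\]
Hence $\hat H$ is the partial minimum of a convex function of $(x,u)$ over a polytope, and is convex.

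In case (c),
\begin{align*}
\hat H&=\phi+\sum_iq_i\Big(\frac{w_i}{x_i}-\sum_lA_{il}\frac{x_l}{x_i}\Big)\\
&\qquad+\min_{m\in\M}\Big\{f-\sum_{i\le n_1}a_iq_im_i\Big\},\\
E&=q(\xi'/\xi-1)+q'(\xi/\xi'-1).
\end{align*}
The function $\phi$ is convex in $\log x$ because it is convex and nondecreasing in $x$. Every other nonconstant term is a nonnegative multiple of the exponential of a linear function of the logarithmic temperatures.
\end{proof}

Let $\Cv$ be the set of lists $r=(r_1,\dots,r_n)$ of functions $r_i:\Q\to I$ such that
\begin{equation}
E(q,r_i(q);q',r_i(q'))\le0\quad\mbox{for all }q,q'\in\Q .
\label{eq:R}
\end{equation}
In cases (a) and (b), this says that $r_i$ is nondecreasing. In case (c), it says that $\log r_i$ is a nondecreasing $1$-Lipschitz function of $\log q$. Define
\begin{equation}
\Phi(r)=\sum_s\nu_s\sup_{q\in\Q^n,\ \omega\in\Omega_s}\hat H(r(q),q,\omega).
\label{eq:Phi}
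\end{equation}
By Lemma \ref{lem:convex}, minimizing $\Phi$ over $\Cv$ is a convex problem in the functions $\chi\circ r_i$. By Tychonoff's theorem, $\Cv$ is compact under pointwise convergence. Since $\Phi$ is lower semicontinuous in this topology, its minimum is attained.

The next lemma recovers a Lipschitz price function from any $r\in\Cv$.

\begin{lemma}
\label{lem:recover}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. For each $r\in\Cv$ and $\varepsilon>0$, there is $\pi\in\Pi$ with the following property. For every slot $s$ and every dense subset $D_s$ of $\Q^n\times\Omega_s$,
\begin{align}
&\max_{x\in X,\ \omega\in\Omega_s}H(x,\pi(x),\omega)\nonumber\\
&\qquad\le\sup_{(q,\omega)\in D_s}\hat H(r(q),q,\omega)+\frac{\varepsilon K^2}{4\sigma}.
\label{eq:recover}
\end{align}
In cases (a) and (b), the supremum may be restricted to $\|q\|_\infty<1+|I|/\varepsilon$.
\end{lemma}

\begin{proof}
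See Appendix \ref{app:recover}.
\end{proof}

\begin{lemma}
\label{lem:dual}
Under Assumptions \ref{ass:1} and \ref{ass:2}, $V^*=\min_{r\in\Cv}\Phi(r)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:recover} gives $V^*\le\min\Phi$. Conversely, take $\pi\in\Pi$. For $q\in\Q$, let $r_i(q)$ be a zero in $I$ of $p(q,\cdot)-\pi_i(\cdot)$, if there is one. Otherwise this continuous function has constant sign. We then take $r_i(q)=\overline T$ if it is positive and $r_i(q)=\underline T$ if it is negative.

The points $(r_i(q),p(q,r_i(q)))$ lie on the graph of $\pi_i$ extended by a downward half-line at $\underline T$ and an upward half-line at $\overline T$. This set is monotone, so $r\in\Cv$. For $q\in\Q^n$ and $x=r(q)$, Assumption \ref{ass:1}(iii) gives
\[
\big(p(q,x)-\pi(x)\big)^{\top}F(x,m,\omega)\le0\quad\mbox{for all }m\in\M .
\]
Hence $\hat H(x,q,\omega)\le H(x,\pi(x),\omega)$, and $\Phi(r)\le V(\pi)$.
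\end{proof}

\subsection{A Finite Certificate}

When no storage function guarantees a given cost, finitely many parameter vectors already witness the failure. In the following lemma, $j$ runs over the triples $(i,k,k')$ with $1\le i\le n$ and $1\le k<k'\le N$.

\begin{lemma}
\label{lem:cert}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\gamma<V^*$. Then there exist an integer $N$ and, for $k=1,\dots,N$, a slot $s_k$, points $q^k\in\Q^n$ and $\omega^k\in\Omega_{s_k}$, and a weight $\theta_k>0$, as well as numbers $\mu_j\ge0$, with the following properties. For every slot $s$, $\sum_{k:\,s_k=s}\theta_k=\nu_s$. For all $x^1,\dots,x^N\in X$,
\begin{align}
L(x^1,\dots,x^N):={}&\sum_k\theta_k\hat H(x^k,q^k,\omega^k)\nonumber\\
&+\sum_j\mu_jE(q_i^k,x_i^k;q_i^{k'},x_i^{k'})>\gamma .
\label{eq:L}
\end{align}
\end{lemma}

\begin{proof}
See Appendix \ref{app:cert}.
\end{proof}

\section{Exactness of the Passivity-Based Design}
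\label{sec:5}

The certificate of Lemma \ref{lem:cert} can be realized physically. The weight $\theta_k$ becomes the duration of a phase of the day. The multiplier $\mu_j$, with $j=(i,k,k')$, becomes a heavy mass that touches zone $i$ during phases $k$ and $k'$ only.

\begin{lemma}
\label{lem:lower}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\gamma<V^*$. There exist an admissible signal $\omega(\cdot)$ and finitely many hidden masses such that
\[
J(\Sigma,m)\ge\gamma\quad\mbox{for every input }m(\cdot),
\]
for all sufficiently small $C_1,\dots,C_n>0$ and all initial temperatures in $I$. The signals $\omega$ and $\beta_j$ are piecewise constant with period one, and each $\beta_j$ takes at most one nonzero value.
\end{lemma}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Let $J_{\rm cl}(\Sigma,\pi)$ be the supremum of the average cost over all solutions of the closed loop (\ref{eq:plant}), (\ref{eq:law}). We can now state the main result.

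\begin{theorem}
\label{thm:main}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\Sigma$ range over all scenarios. Then
\begin{align}
\sup_\Sigma\inf_{m(\cdot)}J(\Sigma,m)
&=\inf_{\pi\in\Pi}\sup_\Sigma J_{\rm cl}(\Sigma,\pi)\nonumber\\
&=V^*=\min_{r\in\Cv}\Phi(r).
\label{eq:main}
\end{align}
In particular, for every $\delta>0$, a single memoryless law (\ref{eq:law}) has average cost at most $J^*+\delta$ in every scenario.
\end{theorem}

\begin{proof}
Every closed-loop input is available to the planner. Together with Lemma \ref{lem:upper}, this gives
\[
J^*\le\sup_\Sigma J_{\rm cl}(\Sigma,\pi)\le V(\pi)\quad\mbox{for all }\pi\in\Pi .
\]
Lemma \ref{lem:lower} gives $J^*\ge V^*$, and Lemma \ref{lem:dual} gives the last equality.
\end{proof}

With a single slot, even exact knowledge of the zone capacitances does not help.

\begin{corollary}
\label{cor:fixed}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold and $n_{\rm s}=1$. Then (\ref{eq:main}) remains true when $C_1,\dots,C_n$ are fixed at any positive values.
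\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:lower} with capacitances $C_i/\tau$, where $\tau$ is large. Then slow all signals down by the factor $\tau$ and multiply all capacitances by $\tau$. This preserves average costs, and the slowed disturbance still lies in $\Omega_1$. The upper bound is unchanged.
\end{proof}

Although $\Phi$ is convex, evaluating it requires a nonconcave maximization in $n$ variables. The sign pattern of $A$ makes this tractable when the costs are zone-wise.

\begin{theorem}
\label{thm:compute}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2}(a) hold and that $N_\omega:=\sum_s|\Omega_s|$ is finite. Suppose also that
\begin{gather*}
\phi=\sum_i\phi_i(x_i,\omega),\qquad f=\sum_if_i(m_i,\omega),\\
\M=\Big\{m\in\M_0:\ g(m):=\sum_ig_i(m_i)\le0\Big\}.
\end{gather*}
Here $\M_0$ is a compact box on which the $f_i$ and $g_i$ are convex and continuous, and $\zeta:=-\min_{\M_0}g>0$. Let $\Lambda\ge1$ bound $|I|$, $K$, $1/\sigma$ and $1/\zeta$, as well as $\|F\|_1$, $|f|$, $\|m\|_1$ and $|g|$ on $X\times\M_0\times\Omega$.

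Then, for each $\delta\in(0,1)$, there is an explicit convex program with
\[
O\big(N_\omega n^2\Lambda^{17}\delta^{-6}\big)
\]
variables and constraints whose solution yields $\pi\in\Pi$ with $V(\pi)\le J^*+\delta$. Its only nonlinear terms are values of the functions $\phi_i$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:compute}.
\end{proof}

The exponents are crude and serve only to show that the size is polynomial. The cost and the constraints used in the simulation of \cite{hatanaka} have the required form. We close this section with some remarks.

The architecture of \cite{hatanaka} is motivated by avoiding forecasts and wall sensors. Theorem \ref{thm:main} shows that, under the present uncertainty, neither omission increases the minimax cost. If $f$ is a sum over rooms and $\M$ is a box, the same holds for communication between rooms. A daily profile does affect the offline choice of $\pi$. By (\ref{eq:V}), however, only its histogram matters, and the order of its slots does not.

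The minimization in (\ref{eq:law}) may be carried out by an optimization dynamics, as in \cite{hatanaka}. If $m(t)\in\M$ misses the minimum value by $e(t)$, the proof of Lemma \ref{lem:upper} gives (\ref{eq:upper}) with the additional term $\int_0^Te\,dt$.

The closest precedents for Theorem \ref{thm:main} are the results of Megretski \cite{megretski} and Shamma \cite{shamma}. They show that scaled quadratic tests for linear systems are exact against structured time-varying uncertainty; see also the converse passivity theorems in \cite{khong}. The strategy of converting a failed test into a worst-case uncertainty comes from these works. The present result concerns controller synthesis with nonquadratic costs, input limits and bilinear actuation. Its worst case is an RC network, and its lower bound applies to noncausal inputs.

The theorem has three limitations. First, the hidden masses may be arbitrarily large and may switch. If they are bounded or time-invariant, Lemma \ref{lem:upper} still holds, but exactness is not asserted. Second, the infimum over $\Pi$ is not claimed to be attained. Third, the law (\ref{eq:law}) optimizes a worst case and need not converge to the optimal steady state under a constant disturbance. The next section illustrates this last point.

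\section{Example}
\label{sec:6}

Consider the linearized model with two zones, of which only the first has an actuator and a sensor. Let
\[
A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
w=\begin{bmatrix}0\\\omega\end{bmatrix},\quad
\ell=x_1^2+x_2^2,
\]
and $\M=I=[-1,1]$. The load is known exactly: $\omega=1$ during one half of the day and $\omega=-1$ during the other. Assumptions \ref{ass:1} and \ref{ass:2}(a) hold.

The optimal steady state is $x=(-\omega/5,\,2\omega/5)$, with input $m=-4\omega/5$ and cost $1/5$. It moves the first room away from its own target in order to help the second. The zero input has steady-state cost $5/9$. We show that
\[
J^*=1/4 .
\]

For the upper bound, take $\pi(x)=x$. The law (\ref{eq:law}) is then the relay thermostat $m=-{\rm sgn}\,x_1$, and
\[
H(x,x,\omega)=-(x_2-x_1)^2+\omega(x_2-x_1)+\omega x_1-|x_1|\le\tfrac14 .
\]

For the lower bound, take any $r\in\Cv$, and put $q=(0,\omega/2)$ and $x=r(q)$. Then
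\[
\hat H(x,q,\omega)=x_1^2+\tfrac{\omega}{2}x_1+\big(x_2-\tfrac{\omega}{2}\big)^2+\tfrac14 .
\]
Since $x_1=r_1(0)$ is the same for both values of $\omega$, averaging gives $\Phi(r)\ge1/4$.

By Theorem \ref{thm:main}, the relay thermostat is exactly minimax optimal. No controller can guarantee the steady-state value $1/5$, even with a perfect forecast, a perfect model and a sensor in every zone.

\section{Conclusion}

We determined the minimax average cost of HVAC control for buildings with arbitrary capacitances and switching hidden masses. The result covers the linearized model with convex costs and two convex classes of bilinear cooling problems. In these cases, a zone-wise storage function and memoryless room feedback come arbitrarily close to the worst-case performance of a fully informed planner. The best storage function is characterized by a convex problem, which has an approximation of polynomial size in the separable linearized case with finitely many disturbance values. The minimax cost for bounded or time-invariant thermal masses remains open.

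\appendices

\section{Proof of Lemma \ref{lem:recover}}
\label{app:recover}

We first associate with $r_i$ a set $\Gamma_i\subset I\times\R$ of temperature-price pairs. In cases (a) and (b), let
\[
\Gamma_i=\{(\xi,p):\ r_i(p-)\le\xi\le r_i(p+)\}.
\]
In case (c), $r_i$ is continuous, and we let
\[
\Gamma_i=\{(r_i(q),q/r_i(q)):q>0\}\cup\big([\underline T,r_i(0+)]\times\{0\}\big).
\]
In all cases $\Gamma_i$ is connected, and $(\xi-\xi')(p-p')\ge0$ for any two of its points. The values of $\xi+\varepsilon p$ on $\Gamma_i$ form an interval containing $[\underline T,\infty)$.

Consequently, for each $x_i\in I$ there is exactly one point $(x_i',p_i)\in\Gamma_i$ with
\[
x_i=x_i'+\varepsilon p_i .
\]
Define $\pi_i(x_i)=p_i$. Monotonicity of $\Gamma_i$ makes $\pi_i$ nondecreasing and $(1/\varepsilon)$-Lipschitz. Since $x_i,x_i'\in I$, we also have $|p_i|\le|I|/\varepsilon$.

Fix $x\in X$ and $\omega\in\Omega_s$, with $p=\pi(x)$ and $x'=x-\varepsilon p$. Let $\gamma_s$ be the supremum in (\ref{eq:recover}). We claim that
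\begin{equation}
H(x',p,\omega)\le\gamma_s .
\label{eq:claim}
\end{equation}

In cases (a) and (b), $x'$ lies in the box $\prod_i[r_i(p_i-),r_i(p_i+)]$. Each vertex of this box is a limit of $r(q)$ along points of $D_s$ that converge to $(p,\omega)$, with $q-p$ in a suitable open orthant. By continuity, $H(\cdot,p,\omega)\le\gamma_s$ at the vertices, and convexity gives (\ref{eq:claim}). Only points with $\|q\|_\infty<1+|I|/\varepsilon$ are needed.

In case (c), continuity gives $\hat H(r(q),q,\omega)\le\gamma_s$ for all $q\in\Q^n$. Letting some $q_i$ tend to zero proves (\ref{eq:claim}) when $x_i'=r_i(0+)$ for every $i$ with $p_i=0$. It remains to lower these coordinates. If $p_i=0$, then $\ell+p^{\top}F$ is nondecreasing in $x_i$ for each $m$, because $\phi$ is nondecreasing, $p\ge0$, and $A_{li}\le0$ for $l\ne i$. Hence lowering $x_i'$ does not increase $H$, and (\ref{eq:claim}) follows.

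Finally, let $m$ attain the minimum in $H(x',p,\omega)$. In both models $h_i$ is nonincreasing in $y_i$, so
\[
p^{\top}\big(F(x,m,\omega)-F(x',m,\omega)\big)\le-\varepsilon\sigma\|p\|^2 .
\]
Therefore
\[
H(x,p,\omega)\le\gamma_s+\varepsilon K\|p\|-\varepsilon\sigma\|p\|^2
\le\gamma_s+\frac{\varepsilon K^2}{4\sigma},
\]
which is (\ref{eq:recover}).

\section{Proof of Lemma \ref{lem:cert}}
\label{app:cert}

Choose pairwise disjoint countable dense sets $D_s\subset\Q^n\times\Omega_s$ such that any two points of $\bigcup_sD_s$ differ in every coordinate of $q$. This is done by selecting one point at a time from the members of countable bases, each time avoiding finitely many coordinate values.

Letting $\varepsilon\to0$ in Lemma \ref{lem:recover}, we obtain
\[
\sum_s\nu_s\sup_{(q,\omega)\in D_s}\hat H(r(q),q,\omega)\ge V^*>\gamma
\]
for every $r\in\Cv$. For each $r$, the sum still exceeds $\gamma$ when the $D_s$ are replaced by suitable finite subsets. It then exceeds $\gamma$ on a neighborhood of $r$. By compactness of $\Cv$, one choice of nonempty finite subsets works for all $r$. List their points as $(q^k,\omega^k)\in D_{s_k}$, $k=1,\dots,N$.

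Consider the following problem in $x^1,\dots,x^N\in X$ and real numbers $\gamma_s$:
\begin{subequations}
\label{eq:finite}
\begin{align}
\min\ \ &\sum_s\nu_s\gamma_s\\
\mbox{s.t.}\ \ &\hat H(x^k,q^k,\omega^k)\le\gamma_{s_k}\quad\mbox{for all }k,
\label{eq:finiteb}\\
&E(q_i^k,x_i^k;q_i^{k'},x_i^{k'})\le0\quad\mbox{for all }j .
\label{eq:finitec}
\end{align}
\end{subequations}
Any family satisfying (\ref{eq:finitec}) has the form $x^k=r(q^k)$ with $r\in\Cv$. Indeed, the numbers $q_i^1,\dots,q_i^N$ are distinct, so we may interpolate $\chi(x_i^k)$ piecewise linearly as a function of $\chi(q_i^k)$ and extend by constants. The minimum in (\ref{eq:finite}) is attained, and hence it exceeds $\gamma$.

By Lemma \ref{lem:convex}, the problem is convex in $\chi$-coordinates. It is also strictly feasible. To see this, take an interior point $T^0$ of $I$, set $\chi(x_i^k)=\chi(T^0)+\eta\chi(q_i^k)$ with $\eta>0$ small, and take the $\gamma_s$ large.

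The Lagrange multiplier theorem for strictly feasible convex programs \cite[Sec.~8.3]{luenberger} now provides multipliers $\theta_k\ge0$ for (\ref{eq:finiteb}) and $\mu_j\ge0$ for (\ref{eq:finitec}). The infimum of the corresponding Lagrangian equals the optimal value. Finiteness of this infimum in $\gamma_s$ forces $\sum_{k:\,s_k=s}\theta_k=\nu_s$, and the Lagrangian then reduces to $L$. Thus $\min L>\gamma$.

The functions in (\ref{eq:L}) are bounded on $X^N$. A small redistribution of the weights within each slot therefore makes every $\theta_k$ positive and preserves the strict inequality.

\section{Proof of Lemma \ref{lem:lower}}
\label{app:lower}

Take the certificate of Lemma \ref{lem:cert}. Let $(\bar x^1,\dots,\bar x^N)$ minimize $L$ over $X^N$, with value $\gamma'>\gamma$, and put $\bar p^k=p(q^k,\bar x^k)$.

\emph{Step 1: The scenario.}
Divide slot $s$ into consecutive phases of lengths $\theta_k$, one for each $k$ with $s_k=s$. Set $\omega=\omega^k$ during phase $k$. For each $j=(i,k,k')$, attach to zone $i$ a mass of capacitance $c$, to be chosen below. Its conductance is
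\[
b_j=\mu_j(1/\theta_k+1/\theta_{k'})
\]
during phases $k$ and $k'$, and zero otherwise. We write $j\sim k$ if $k$ is one of the two phases of $j$.

\emph{Step 2: A pointwise bound.}
For $j=(i,k,k')$, let $\alpha_j=\theta_{k'}/(\theta_k+\theta_{k'})$, so that
\begin{equation}
b_j\theta_k\alpha_j=b_j\theta_{k'}(1-\alpha_j)=\mu_j .
\label{eq:alpha}
\end{equation}
Define $\bar z_j\in I$ and $\hat q_j\in\Q$ by
\begin{subequations}
\label{eq:mean}
\begin{align}
\bar z_j&=(1-\alpha_j)\bar x_i^k+\alpha_j\bar x_i^{k'},\\
p(\hat q_j,\bar z_j)&=(1-\alpha_j)\bar p_i^k+\alpha_j\bar p_i^{k'} .
\end{align}
\end{subequations}
In case (c) all these prices are positive, so indeed $\hat q_j\in\Q$. For a vector $z$ with entries $z_j\in I$, set
\[
W_k(x,z)=\hat H(x,q^k,\omega^k)+\sum_{j\sim k}b_jE(q_{i(j)}^k,x_{i(j)};\hat q_j,z_j).
\]
We claim that, for all $z$ and all $x^1,\dots,x^N\in X$,
\begin{equation}
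\tilde L:=\sum_k\theta_kW_k(x^k,z)\ge\gamma' .
\label{eq:Ltilde}
\end{equation}

The difference $\tilde L-L$ is the sum over $j=(i,k,k')$ of the smooth functions
\[
b_j\theta_kE_1+b_j\theta_{k'}E_2-\mu_jE_0 ,
\]
where
\begin{gather*}
E_0=E(q_i^k,x_i^k;q_i^{k'},x_i^{k'}),\\
E_1=E(q_i^k,x_i^k;\hat q_j,z_j),\qquad
E_2=E(q_i^{k'},x_i^{k'};\hat q_j,z_j).
\end{gather*}
The function $E$ is symmetric in its two pairs of arguments, and
\begin{equation}
\frac{\partial E}{\partial\xi}
=-q\frac{d^2\chi}{d\xi^2}(\xi)\,(\xi-\xi')-\big(p(q,\xi)-p(q',\xi')\big).
\label{eq:dE}
\end{equation}
At the point $(\bar x,\bar z)$, equations (\ref{eq:E}), (\ref{eq:mean}) and (\ref{eq:dE}) give
\begin{align*}
E_1&=\alpha_j^2E_0,&
\frac{\partial E_1}{\partial x_i^k}&=\alpha_j\frac{\partial E_0}{\partial x_i^k},\\
E_2&=(1-\alpha_j)^2E_0,&
\frac{\partial E_2}{\partial x_i^{k'}}&=(1-\alpha_j)\frac{\partial E_0}{\partial x_i^{k'}} .
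\end{align*}
They also give $\theta_k\,\partial E_1/\partial z_j+\theta_{k'}\,\partial E_2/\partial z_j=0$, because the averages in (\ref{eq:mean}) have weights proportional to $\theta_k$ and $\theta_{k'}$. By (\ref{eq:alpha}), both the value and the gradient of $\tilde L-L$ vanish at $(\bar x,\bar z)$.

Now follow any segment in $\chi$-coordinates from $(\bar x,\bar z)$ to another admissible point, with parameter $t\in[0,1]$. Along it, $\tilde L=L+o(t)\ge\gamma'+o(t)$, and $\tilde L=\gamma'$ at $t=0$. Since $\tilde L$ is convex along the segment by Lemma \ref{lem:convex}, inequality (\ref{eq:Ltilde}) follows.

Put $\Xi_k(z)=\min_{x\in X}W_k(x,z)$. These functions are Lipschitz, and (\ref{eq:Ltilde}) says that
\begin{equation}
\sum_k\theta_k\Xi_k(z)\ge\gamma'\quad\mbox{for all }z .
\label{eq:Xi}
\end{equation}

\emph{Step 3: Integration.}
Take any input and any initial temperatures in $I$. Define
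\[
Y_k=\sum_iC_iq_i^k\chi(x_i),\qquad Z=c\sum_j\hat q_j\chi(z_j).
\]
During phase $k$, equations (\ref{eq:plant}) give
\[
\dot Y_k+\dot Z=p(q^k,x)^{\top}F+\sum_{j\sim k}b_jE(q_{i(j)}^k,x_{i(j)};\hat q_j,z_j).
\]
Since $H$ is a minimum over inputs, it follows that
\begin{equation}
\ell+\dot Y_k+\dot Z\ge W_k(x,z)\ge\Xi_k(z).
\label{eq:phase}
\end{equation}

All temperatures stay in $I$. Hence the change of $Y_k$ over a phase is bounded by a constant times $\max_iC_i$. Also, $z_j$ changes by at most $b_j|I|/c$ within a day. Integrate (\ref{eq:phase}) over the phases of a day $[d,d+1]$ and apply (\ref{eq:Xi}) at $z(d)$. This yields
\[
\int_d^{d+1}\!\ell\,dt+Z(d+1)-Z(d)\ge\gamma'-\frac{K_1}{c}-K_2\max_iC_i ,
\]
where $K_1$ and $K_2$ do not depend on $c$, the $C_i$, the input, the initial state or $d$.

For large $c$ and small $C_i$, the right-hand side is at least $\gamma$. Summing over $d$ and using boundedness of $Z$ gives $J(\Sigma,m)\ge\gamma$.

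\section{Proof of Theorem \ref{thm:compute}}
\label{app:compute}

In case (a) we have $p=q$ and $\hat H=H$. Set
\[
\varepsilon=\frac{\delta}{\Lambda^3},\quad
P=1+\frac{\Lambda^4}{\delta},\quad
\bar\lambda=2\Lambda^2(1+P),\quad
\eta=\frac{\delta}{4\Lambda}.
\]
Let $\G\subset[-P,P]$ and $\G'\subset[0,\bar\lambda]$ be uniform grids of mesh at most $\eta$ that contain the endpoints. We can take $|\G|=O(\Lambda^5\delta^{-2})$ and $|\G'|=O(\Lambda^7\delta^{-2})$.

\emph{Step 1: The shared constraint.}
For given $\omega$ and $\lambda\ge0$, define
\begin{align*}
\psi_i(\xi,p)={}&\phi_i(\xi,\omega)+p(w_i-A_{ii}\xi)\\
&+\min_{m_i}\{f_i(m_i,\omega)+pm_i+\lambda g_i(m_i)\}.
\end{align*}
The minimum is over the $i$-th side of $\M_0$, and is omitted for $i>n_1$. Put
\[
H_\lambda(x,p,\omega)=\sum_i\psi_i(x_i,p_i)+\sum_{i\ne l}|A_{il}|p_ix_l .
\]
Since $\zeta>0$, Lagrange duality gives $H=\max_{\lambda\ge0}H_\lambda$.

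Let $\|p\|_\infty\le P$. Evaluating the Lagrangian at a minimizer of $g$ shows that an optimal $\lambda$ satisfies $\lambda\zeta\le2(\Lambda+P\Lambda)$, so $\lambda\le\bar\lambda$. As $H_\lambda$ is $\Lambda$-Lipschitz in $\lambda$,
\begin{equation}
H-\delta/4\le\max_{\lambda\in\G'}H_\lambda\le H\qquad(\|p\|_\infty\le P).
\label{eq:lambda}
\end{equation}

\emph{Step 2: The price grid.}
Minimize $\sum_s\nu_s\gamma_s$ over real numbers $\gamma_s$ and nondecreasing functions $r_i:\G\to I$, subject to
\begin{equation}
\max_{p\in\G^n}H_\lambda(r(p),p,\omega)\le\gamma_s
\label{eq:grid}
\end{equation}
for all $s$, $\omega\in\Omega_s$ and $\lambda\in\G'$. The minimum is attained. It is at most $V^*$, by Lemma \ref{lem:dual} and (\ref{eq:lambda}).

Extend an optimal $r$ to $\R$ by rounding its argument to the nearest grid point, with ties rounded upward. Then $r\in\Cv$. Moreover, $H$ is $\Lambda$-Lipschitz in $p$ for the maximum norm. Hence
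\[
H(r(p),p,\omega)\le\gamma_s+\delta/2\qquad(\|p\|_\infty\le P,\ \omega\in\Omega_s).
\]
We have $1+|I|/\varepsilon\le P$ and $\varepsilon K^2/(4\sigma)\le\delta/4$. Lemma \ref{lem:recover} therefore produces $\pi$ with $V(\pi)\le V^*+\delta=J^*+\delta$.

\emph{Step 3: The maximum over $\G^n$.}
We use the known exactness of the marginal relaxation for supermodular maximization, which follows from coupling by quantiles; see \cite{bach}. Fix $s$, $\omega$ and $\lambda$. For nondecreasing $r$, we claim that (\ref{eq:grid}) holds if and only if there exist numbers $\kappa_i$ and functions $U_{il},U'_{il}:\G\to\R$, $i\ne l$, such that for all $p,p'\in\G$,
\begin{subequations}
\label{eq:local}
\begin{gather}
p\,r_l(p')\le U_{il}(p)+U'_{il}(p'),
\label{eq:locala}\\
\psi_i(r_i(p),p)+\sum_{l\ne i}\big(|A_{il}|U_{il}(p)+|A_{li}|U'_{li}(p)\big)\le\kappa_i,
\label{eq:localb}\\
\sum_i\kappa_i\le\gamma_s .
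\end{gather}
\end{subequations}
Summing the inequalities in (\ref{eq:local}) gives (\ref{eq:grid}).

For the converse, fix $r$ and minimize $\sum_i\kappa_i$ subject to (\ref{eq:locala}) and (\ref{eq:localb}). By linear programming duality, the minimum equals the maximum of
\[
\sum_i\int\psi_i(r_i(p),p)\,d\rho_i+\sum_{i\ne l}|A_{il}|\int p\,r_l(p')\,d\rho_{il} .
\]
Here $\rho_i$ ranges over probability distributions on $\G$, and $\rho_{il}$ over couplings of $\rho_i$ and $\rho_l$.

Fix the $\rho_i$. Let $\hat p_i$ be the quantile function of $\rho_i$ evaluated at one common uniform random variable. Since $r_l$ is nondecreasing, the rearrangement inequality shows that the law of $(\hat p_i,\hat p_l)$ is an optimal coupling. This holds for all pairs at once. The displayed expression is therefore at most the expectation of $H_\lambda(r(\hat p),\hat p,\omega)$, which is at most $\gamma_s$ by (\ref{eq:grid}). This proves the claim.

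Replace each constraint (\ref{eq:grid}) by its own copy of (\ref{eq:local}). All resulting constraints are jointly convex in $(r,U,U',\kappa,\gamma_s)$, and their only nonlinear terms are the values $\phi_i(r_i(p),\omega)$. The number of variables and constraints is $O(N_\omega n^2|\G'||\G|^2)$, which is the stated bound.

\begin{thebibliography}{99}

\bibitem{survey}
A. Afram and F. Janabi-Sharifi, ``Theory and applications of HVAC control systems: A review of model predictive control (MPC),'' \emph{Building and Environment}, vol.~72, 2014.

\bibitem{hatanaka}
T. Hatanaka, X. Zhang, W. Shi, M. Zhu and N. Li, ``An integrated design of optimization and physical dynamics for energy efficient buildings: A passivity approach,'' arXiv:1701.05577, 2017.

\bibitem{hauswirth}
A. Hauswirth, Z. He, S. Bolognani, G. Hug and F. D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annual Reviews in Control}, vol.~57, 2024.

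\bibitem{bd1}
M. Bianchi and F. D\"orfler, ``A stability condition for online feedback optimization without timescale separation,'' arXiv:2412.10964, 2024.

\bibitem{bd2}
M. Bianchi and F. D\"orfler, ``Online feedback optimization for monotone systems without timescale separation,'' arXiv:2506.16564, 2025.

\bibitem{ysp}
N. Yousefi and J. W. Simpson-Porco, ``Removing time-scale separation in feedback-based optimization via estimators,'' arXiv:2511.03903, 2025.

\bibitem{belgioioso}
G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, R. S. Smith, J. Lygeros and F. D\"orfler, ``Online feedback equilibrium seeking,'' \emph{IEEE Trans. Automatic Control}, vol.~70, no.~1, 2025.

\bibitem{nonhoff}
M. Nonhoff and M. A. M\"uller, ``Online convex optimization for data-driven control of dynamical systems,'' arXiv:2204.13680, 2022.

\bibitem{lidstrom}
C. Lidstr\"om and A. Rantzer, ``Optimal $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix,'' \emph{Proc. American Control Conference}, 2016.

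\bibitem{pates}
R. Pates, C. Bergeling and A. Rantzer, ``On the optimal control of relaxation systems,'' \emph{Proc. IEEE Conference on Decision and Control}, 2019.

\bibitem{gurpegui}
A. Gurpegui, E. Tegling and A. Rantzer, ``Minimax linear optimal control of positive systems,'' \emph{IEEE Control Systems Letters}, vol.~7, 2023.

\bibitem{willems}
J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, 1972.

\bibitem{neely}
M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}, Morgan \& Claypool, 2010.

\bibitem{yu}
L. Yu, D. Xie, T. Jiang, Y. Zou and K. Wang, ``Distributed real-time HVAC control for cost-efficient commercial buildings under smart grid environment,'' arXiv:1709.00715, 2017.

\bibitem{filippov}
A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

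\bibitem{goebel}
R. Goebel, A. R. Teel, T. Hu and Z. Lin, ``Conjugate convex Lyapunov functions for dual linear differential inclusions,'' \emph{IEEE Trans. Automatic Control}, vol.~51, no.~4, 2006.

\bibitem{rb}
A. Rantzer and B. Bernhardsson, ``Control of convex-monotone systems,'' \emph{Proc. IEEE Conference on Decision and Control}, 2014.

\bibitem{megretski}
A. Megretski, ``Necessary and sufficient conditions of stability: A multiloop generalization of the circle criterion,'' \emph{IEEE Trans. Automatic Control}, vol.~38, no.~5, 1993.

\bibitem{shamma}
J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Automatic Control}, vol.~39, no.~4, 1994.

\bibitem{khong}
S. Z. Khong and A. van der Schaft, ``On the converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, vol.~97, 2018.

\bibitem{luenberger}
D. G. Luenberger, \emph{Optimization by Vector Space Methods}, Wiley, 1969.

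\bibitem{bach}
F. Bach, ``Submodular functions: From discrete to continuous domains,'' \emph{Mathematical Programming}, vol.~175, 2019.

\end{thebibliography}

\end{document}
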